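# The Price of Not Knowing the Experts: Doubly Active Learning with Instance-Dependent Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In doubly active learning, a learner chooses which samples to label and which of $N$ crowd workers to ask, and it never sees a true label. We determine the worst-case cost of not knowing who the good workers are, when accuracy may vary from sample to sample. We assume that workers err independently, that none is ever worse than a coin flip, and that $k$ unknown experts are right with probability at least $(1+\gamma)/2$ on every sample.

For every marginal distribution and every class of VC dimension $d$ containing the Bayes classifier, we give a parameter-free, computationally inefficient algorithm that approximates that classifier. Up to logarithmic factors, its label complexity is a standard bound for one known expert plus
$$\frac{\min\{ND,\ (N+D)/\gamma^2\}}{k\gamma^2}$$
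when $k\ge2$, and plus $ND/\gamma^2$ when $k=1$. Here $D=d/\mu^2$, where $\mu$ is the noise margin of the true labels. For a worst-case class, the additive term is optimal up to logarithmic factors. This lower bound needs $\gamma\le1/2$, target error at most $1/6$, $d$ at least logarithmic in $N/(\gamma\mu)$, and at most $\exp(2^{d/4})$ unlabeled samples.

## Introduction

An active learner saves labels by choosing samples. When labels come from a crowd, it can also save by choosing workers. Liu and Wang called the joint problem *doubly active learning*. They asked whether a learner with no ground truth can do as well as one that is told who the best worker is. Their method scores workers by agreement with peers and passes the winner to a margin-based learner. It is analyzed for halfspaces under log-concave distributions, with each worker's accuracy the same on all samples.

Constant accuracy is a strong assumption here. An active learner deliberately moves toward difficult samples, and a worker who passed a test elsewhere may be guessing there. Agreement also becomes ambiguous. Two workers who are slightly reliable everywhere can agree exactly as often as two who are perfect on a few samples and guess on the rest.

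In this paper we answer the question for general VC classes and instance-dependent workers. The Bayes classifier must belong to the class. Workers err independently and are never worse than a coin flip, and $k$ of the $N$ workers have accuracy at least $(1+\gamma)/2$ everywhere. The goal is a classifier that disagrees with the Bayes classifier with probability at most $\epsilon$. Let $D=d/\mu^2$, where $\mu$ lower bounds the margin of the true labels outside a set of probability $\epsilon/100$. Define
$$\Gamma:=\begin{cases}ND/\gamma^2,&k=1,\\[4pt] \dfrac{\min\{ND,\ (N+D)/\gamma^2\}}{k\gamma^2},&k\ge2.\end{cases}\tag{1}$$

Theorem 1 shows that $\tilde{\mathcal O}(\varphi D/\gamma^2+\Gamma)$ queries suffice. The first term is the usual cost of active learning from one known expert, with $\varphi$ a localization coefficient. Theorem 2 gives a matching lower bound for a worst-case class with $\varphi=\mathcal O(1)$, in the parameter range stated in the abstract.

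When $k\ge2$, $D\ge N$ and $\varphi=\mathcal O(1)$, the two theorems give the following worst-case cost relative to a known expert, up to logarithmic factors.

| Crowd | Factor lost |
|---|---|
| $1/\gamma^2\le k$ | $1$ |
| $k<1/\gamma^2<N$ | $1/(k\gamma^2)$ |
| $N\le1/\gamma^2$ | $N/k$ |

With constant accuracies the factor is $1$ in all three rows (Proposition 1). The losses in the last two rows are therefore caused by instance dependence.

The upper bound has two ingredients. First, whenever learning stalls, it exposes a region where the current workers are poor on average. Half of them can then be dismissed, so learning stalls only $\log_2N$ times. Second, as long as much more than $1/\gamma^2$ workers remain, including two experts, agreement alone can decide whom to dismiss.

The lower bound shows that agreement can go no further. Among somewhat fewer than $1/\gamma^2$ workers, the experts can be hidden so that the joint law of all answers on a sample is almost independent of who they are. Proofs of several lemmas appear in the supplementary material.

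## Related works

**Active learning:** For a single labeler, (Hanneke and Yang 2015) give a minimax theory for VC classes, and (Balcan and Long 2013; Wang and Singh 2016) treat halfspaces under log-concave distributions. Our sampling region and the coefficient $\varphi$ follow (Zhang and Chaudhuri 2014). Active learning with instance-dependent workers was proposed in (Yan *et al.* 2011), without guarantees. It was analyzed in (Dekel *et al.* 2012) under a linear model of each teacher.

**Active worker selection:** The closest works are that of Liu and Wang and (Heinecke and Reyzin 2019), which studies passive learning of VC classes. Both select workers without ground truth, and both assume that accuracy does not depend on the sample beyond its label. Starting from the pair of workers that agree most is an idea used in (Bonald and Combes 2017).

Learning is interleaved with the removal of workers in (Awasthi *et al.* 2017; Zeng and Shen 2023). Those papers allow adversarial workers, which we do not, but they need a good majority or trusted labels. For label aggregation, (Shah *et al.* 2021) show that an ordered model of task-dependent accuracy has nearly the same minimax rate as constant accuracy. In our problem, unrestricted dependence can cost a polynomial factor.

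**Proactive learning:** Choosing among several imperfect oracles is also the subject of proactive learning (Donmez and Carbonell 2008). The analysis of (Yang and Carbonell 2009) concerns oracles with bounded error rates. We require such a bound only of $k$ unidentified workers.

**Lower bound techniques:** We use moment matching (Lepski *et al.* 1999; Wu and Yang 2019) and a soft-covering argument in the style of (Goldfeld *et al.* 2016). The hard class is a random code. Particular classes may be easier. For example, Gaussian halfspaces can be tested with far fewer labels than are needed to learn them (Balcan *et al.* 2012).

## Problem formulation

Samples $(X,Y)\in\mathcal X\times\{-1,+1\}$ are drawn from an unknown distribution with marginal $\mathcal P_X$. Let $\mathcal F$ be a class of VC dimension at most $d$, with the usual measurability properties. We assume that the Bayes classifier $f^*$ belongs to $\mathcal F$. Write
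$$\operatorname{dist}(f,f'):=\Pr[f(X)\ne f'(X)].$$
The goal is to find $\hat f$ with $\operatorname{dist}(\hat f,f^*)\le\epsilon$. This also bounds the excess error by $\epsilon$, but our optimality claims concern $\operatorname{dist}$ only.

**Noise condition** Let $M(x):=|2\Pr[Y=+1\mid X=x]-1|$. Fix $\mu\in(0,1]$ such that
$$\Pr[M(X)<\mu]\le\epsilon/100,\tag{2}$$
and put $D:=d/\mu^2$. Under bounded noise, $\mu$ is a constant. Under the Tsybakov condition $\Pr[M(X)\le t]\le(t/\mu_0)^{(1-\alpha)/\alpha}$, we can take $\mu=\mu_0(\epsilon/100)^{\alpha/(1-\alpha)}$.

**Localization** Fix $\varphi\ge1$ such that every $r\ge\epsilon/2$ admits a set $\Delta_r$ with
$$\Pr(\Delta_r)\le\varphi r,\qquad \Pr(\{f\ne f'\}\setminus\Delta_r)\le r/8\tag{3}$$
for all $f,f'\in\mathcal F$ within distance $3r$ of $f^*$. This does not restrict the problem, since $\varphi=2/\epsilon$ always works. One can also take $\varphi$ of the order of the disagreement coefficient. For homogeneous halfspaces under isotropic log-concave distributions, $\varphi=\mathcal O(1)$ (Balcan and Long 2013).

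### The data request procedure

The learner draws i.i.d. samples and sees only their $X$ parts. A *query* shows one sample to one of $N$ workers. Queries are adaptive, and all workers remain available throughout. A sample may be shown to many workers, but each worker answers it at most once. The label complexity is the total number of queries.

### Worker error model

Worker $i$ answers $Y^{(i)}=YZ_i$. Given $(X,Y)$, the signs $Z_1,\dots,Z_N$ are independent, and
$$\mathbb E[Z_i\mid X,Y]=\gamma_i(X)\in[0,1].$$
Different samples are independent. The *skill* $\gamma_i(\cdot)$ is an arbitrary unknown function. Worker $i$ is an *expert* if $\gamma_i(x)\ge\gamma$ for all $x$, and we assume that there are at least $k$ experts. The flipping model of Liu and Wang is the case of constant skills. For a set $U$ of workers, let
$$b_U(x):=\frac1{|U|}\sum_{i\in U}\gamma_i(x).$$

We write $C$ and $c$ for sufficiently large and small universal constants, which may change between occurrences. Tildes hide powers of $L:=C\log\frac{2Nd}{\gamma\mu\epsilon\delta}$, where $\delta$ is the failure probability. Sample sizes are rounded up.

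## A meta-algorithm for jointly removing classifiers and workers

The algorithm keeps a classifier $\hat f$, a radius $r>\epsilon/2$ and a set $U$ of workers. Each round halves either $r$ or $|U|$.

We first describe one *attempt*, which receives guesses for $k,\gamma,\mu$ and sets $\kappa:=\gamma\mu/2048$. An attempt runs on the empirical distribution of a large unlabeled pool. We therefore treat $\mathcal P_X$ as known and finitely supported, and use only the following weaker forms of (2) and (3). The proof of Theorem 1 justifies this.

- **(A1)** $\Pr[M<\mu]\le\epsilon/64$.
- **(A2)** For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r>\epsilon/2$, some $\Delta$ has $\Pr(\Delta)\le2\varphi r$ and $\Pr(\{f\ne f'\}\setminus\Delta)\le r/4$ for all $f,f'$ within $2r$ of $f^*$.

### `Localize`: progress or a weak region

**Algorithm 1** (`Localize`). Input: $\hat f,r,U$.

1. Let $V=\{f\in\mathcal F:\operatorname{dist}(f,\hat f)\le r\}$. Choose $\Delta$ of least probability such that $\Pr(\{f\ne f'\}\setminus\Delta)\le r/4$ for all $f,f'\in V$. If $\Pr(\Delta)\le r/4$, return $\hat f$.
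2. Put $v=2r/\Pr(\Delta)$. Draw $n=CdL/(\kappa^2v)$ samples from $\Delta$ and show each to a uniformly random member of $U$. Let $\hat S(f)=\frac1{2n}\sum_t y_tf(x_t)$.
3. Let $V'=\{f\in V:\hat S(f)\ge\max_V\hat S-\kappa v/32\}$.
4. If $R=\{f\ne f'\}\cap\Delta$ has probability above $r/4$ for some $f,f'\in V'$, return $R$. Otherwise return any member of $V'$.

**Lemma 1.** *Suppose $\operatorname{dist}(\hat f,f^*)\le r$. For any guesses and any nonempty $U$, with probability at least $1-e^{-L}$, `Localize` returns either a classifier within $r/2$ of $f^*$, or a region $R$ with $\Pr(R)>r/4$ and $\mathbb E[b_UM\mid R]\le\kappa$. Under (A2) it makes $\mathcal O(\varphi dL/\kappa^2)$ queries.*

*Proof.* By (A2), $v\ge1/\varphi$, which gives the query bound. If $\Pr(\Delta)\le r/4$, then $V$ has diameter at most $r/2$ and we are done.

Otherwise let $S=\mathbb E\hat S$. For $f,f'\in V$, the quantity $\hat S(f)-\hat S(f')$ is the difference between the frequencies of $\{f(x)=y\ne f'(x)\}$ and $\{f'(x)=y\ne f(x)\}$. These events have probability at most $v$ and form a class of VC dimension $\mathcal O(d)$. The relative VC inequality (Boucheron *et al.* 2005) bounds all their deviations by $\mathcal O(\sqrt{vdL/n}+dL/n)$, with probability $1-e^{-L}$. So every difference $\hat S(f)-\hat S(f')$ is accurate to within $\kappa v/32$.

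Since
$$S(f^*)-S(f)=\mathbb E[b_UM\,\mathbb 1(f\ne f^*)\mid\Delta]\ge0,$$
we have $f^*\in V'$, and this expectation is at most $\kappa v/16$ for every $f\in V'$.

A returned classifier therefore differs from $f^*$ on probability at most $r/4$ inside $\Delta$ and at most $r/4$ outside it. On a returned region, one of $f,f'$ differs from $f^*$ at every point. Hence $\mathbb E[b_UM\,\mathbb 1_R\mid\Delta]\le\kappa v/8$, while $\Pr(R\mid\Delta)>v/8$. □

Call $R$ *weak for $U$* if
$$\Pr[M<\mu\mid R]\le1/8\quad\text{and}\quad\mathbb E[b_UM\mid R]\le\kappa.$$
Under (A1), the region in Lemma 1 is weak, because its probability exceeds $\epsilon/8$.

### `Audit`: testing workers against the class

**Algorithm 2** (`Audit`). Input: $U,R$. Draw $CdL/(\gamma\mu)^2$ samples from $R$ and show them to everyone in $U$. Keep worker $i$ if the empirical mean of $Y^{(i)}f(X)$ is at least $\gamma\mu/2$ for some $f\in\mathcal F$.

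**Lemma 2.** *If $R$ is weak for $U$, then with probability at least $1-e^{-L}$, `Audit` keeps every expert in $U$ and at most $|U|/2$ workers. It makes $\mathcal O(|U|DL/\gamma^2)$ queries.*

*Proof.* We have $\max_f\mathbb E[Y^{(i)}f(X)\mid R]=\mathbb E[\gamma_iM\mid R]$, attained at $f^*$. By the VC inequality, all these maxima are estimated to within $\gamma\mu/4$. An expert has value at least $7\gamma\mu/8$ and is kept. Every kept worker has value at least $\gamma\mu/4$. The values are nonnegative and average at most $\kappa\le\gamma\mu/8$, so at most half the workers are kept. □

### A meta algorithm

`Audit` pays a factor $D$ for each worker. The next section gives a routine `Shortlist` that avoids this factor when $U$ is large and $k\ge2$. Set
$$Q=\lfloor\log_2N\rfloor+1,\qquad k_0=\min\{k,\lceil2/\gamma^2\rceil\},\qquad m=\max\{1,\lfloor k_0/(10Q)\rfloor\},$$
$$n_0=CL/\gamma^2,\qquad n_1=100Qn_0.$$
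Note that $m\gamma^2\le1$ and $m\ge k_0/(20Q)$. To *thin* a set at rate $\rho$ is to keep each member independently with probability $\min\{1,\rho\}$.

**Algorithm 3** (one attempt). Input: the guesses and a mode, *solo* or *peer*. Peer mode requires $k\ge2$.

1. Obtain $U$ by thinning the crowd at rate $5/k$ in solo mode, or $20k_0/k$ in peer mode. Set $r=1$ and choose any $\hat f\in\mathcal F$.
2. While $r>\epsilon/2$:
   - If the mode is peer and $|U|<n_1$, thin $U$ at rate $5/k_0$ and switch to solo mode.
   - Run `Localize`. If it returns a classifier, make that the new $\hat f$ and halve $r$.
   - If it returns a region $R$, replace $U$ by `Audit`$(U,R)$ in solo mode, or by `Shortlist`$(U,R)$ in peer mode.
3. Output $\hat f$.

The attempt aborts if $U$ becomes empty or a replacement keeps more than half of $U$. It therefore makes at most $Q$ calls to `Audit` and `Shortlist` together. By Lemma 1, it is unlikely to output a bad classifier even when the guesses are wrong.

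## Shortlisting workers by agreement

**Goal:** Given a region that is weak for a large set $U$, we want to dismiss half of $U$ and keep nearly all its experts, without using $\mathcal F$.

### Algorithm description

Suppose that $b_U$ is much smaller than $\gamma$ at every point. An expert's correlation with the crowd's mean answer is then about $\gamma\,\mathbb Eb_U$ or more. The average worker's correlation is at most $\mathbb Eb_U^2$, which is much smaller, so the experts stand out.

Two things can spoil this. The average skill may be large on a few samples, and $\mathbb Eb_U$ may be too small to measure cheaply. The first two steps below deal with these obstacles. The *vote* of a set of workers is the sign of the sum of their answers, with value $0$ on a tie. The constant $c_0$ comes from Lemma 3.

**Algorithm 4** (`Shortlist`). Input: $U,R$.

1. *Discard easy samples.* Choose a uniformly random jury of $n_0$ workers from $U$, and let $W$ be the rest. Draw samples from $R$ and accept one if the jury's mean answer has absolute value at most $\gamma/128$. Show $n=CL/(m\gamma^4)$ accepted samples to everyone in $W$.
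2. *Mark committees.* Two disjoint $m$-subsets of $W$ *agree* if the product of their votes has empirical mean at least $\frac23c_0^2m\gamma^2$. While some $m$-set $A$ of unmarked workers agrees with some $m$-set $A'\subseteq W\setminus A$, mark the members of $A$. If at most $|U|/2$ workers end up marked, return them.
3. *Compare with the crowd.* Otherwise let $\bar Y_{-i}=\frac1{|W|}\sum_{j\in W\setminus\{i\}}Y^{(j)}$. Score worker $i$ by the empirical mean of $Y^{(i)}\bar Y_{-i}$, with each term clipped to $[-\gamma,\gamma]$. Return the $\lfloor|W|/2\rfloor$ highest scorers.

**Lemma 3.** *For an $m$-set $A$, let $a_A(x)=\mathbb E[\operatorname{sgn}(\sum_{i\in A}Z_i)\mid X=x]$. There are universal constants $c_0,C_0>0$ such that $0\le a_A(x)\le C_0\sqrt m\,b_A(x)$. If $A$ consists of experts and $m\gamma^2\le1$, then $a_A(x)\ge c_0\sqrt m\,\gamma$.*

**Lemma 4.** *Let $|U|\ge n_1$ and let $R$ be weak for $U$. With probability at least $1-e^{-L}$, the following hold. `Shortlist` makes $\mathcal O(|U|L/(m\gamma^4))$ queries and returns at most $|U|/2$ workers. If $W$ contains at least $2m$ experts, all but at most $m-1$ of them are returned.*

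*Proof.* Put $\zeta=e^{-2L}$. Each concentration event below fails with probability $\mathcal O(\zeta)$.

*Step 1.* Call a sample atypical if the jury's mean of the $Z_i$ differs from $b_U(X)$ by more than $\gamma/256$. Apply Hoeffding's inequality to the mean over $U$, and then to sampling the jury without replacement. This shows that a sample is atypical with probability at most $\zeta^2$. By Markov's inequality, with probability $1-\zeta$ the chosen jury makes this probability at most $\zeta$. Fix such a jury.

Since $R$ is weak,
$$\Pr[b_U>\gamma/256\mid R]\le\frac18+\frac{256\kappa}{\gamma\mu}=\frac14.$$
So a sample is accepted with probability at least $1/2$, and the query bound follows.

From now on, expectations refer to accepted samples. Given $X$, acceptance is independent of $(Z_i)_{i\in W}$. An accepted sample that is not atypical has $b_U\le\gamma/64$. Since $b_W\le2b_U$,
$$\Pr[b_W>\gamma/32]\le2\zeta.\tag{4}$$

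*Step 2.* The factor $Y$ cancels in a product of two votes, so the product has mean $\mathbb E[a_Aa_{A'}]$. There are at most $N^{2m}$ pairs $(A,A')$. By Hoeffding's inequality, all these means are estimated to within $\frac13c_0^2m\gamma^2$.

By Lemma 3, any two disjoint $m$-sets of experts agree. If $W$ contains $2m$ experts, fewer than $m$ of its experts can therefore remain unmarked. This proves the lemma when the algorithm stops at step 2.

Otherwise, every marked set $A$ satisfies
$$C_0\sqrt m\,\mathbb Eb_A\ge\mathbb E[a_Aa_{A'}]\ge\tfrac13c_0^2m\gamma^2.$$
The marked sets are disjoint and cover more than half of $W$. Hence
$$B:=\mathbb Eb_W\ge\beta:=\frac{c_0^2}{6C_0}\sqrt m\,\gamma^2.$$

*Step 3.* The mean of worker $i$'s unclipped score is
$$s_i=\mathbb E\big[\gamma_i\,(b_W-\gamma_i/|W|)\big]\ge0.$$
Since $|W|\ge n_1/2\ge2/\beta$, an expert has $s_i\ge\gamma(B-1/|W|)\ge\gamma B/2$. On the other hand, (4) gives
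$$\frac1{|W|}\sum_{i\in W}s_i\le\mathbb Eb_W^2\le\gamma B/32+2\zeta\le\gamma B/16.$$
So at most $|W|/4$ workers have $s_i>\gamma B/4$.

By (4) and Hoeffding's inequality, $|\bar Y_{-i}|>\gamma$ has probability at most $3\zeta$. Clipping thus changes each mean by at most $3\zeta$. The clipped terms are bounded by $\gamma$, and $n\ge CL/\beta^2$. Hence every score is within $\gamma\beta/10$ of $s_i$. Every expert then outscores every worker with $s_i\le\gamma B/4$, and so is returned. □

### Sample complexity results

**Theorem 1.** *Assume $f^*\in\mathcal F$, conditions (2) and (3), and the worker error model with at least $k\ge1$ experts. There is an algorithm, given only $\mathcal F,N,\epsilon,\delta$, that with probability at least $1-\delta$ returns $\hat f$ with $\operatorname{dist}(\hat f,f^*)\le\epsilon$ after*
$$\tilde{\mathcal O}\big(\varphi D/\gamma^2+\Gamma\big)$$
*queries and $\operatorname{poly}(N,d,1/\gamma,1/\mu,1/\epsilon,1/\delta)$ unlabeled samples.*

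*Proof.* First consider one attempt with valid guesses, under (A1) and (A2). The events in Lemmas 1, 2 and 4 hold in all rounds, except with probability $\min\{\delta/2,0.01\}$. The $\mathcal O(Q+\log(2/\epsilon))$ calls to `Localize` cost $\tilde{\mathcal O}(\varphi D/\gamma^2)$.

*Solo mode.* With probability at least $0.9-e^{-5}$, the thinned crowd contains an expert and at most $50N/k$ workers. `Audit` never removes an expert. So the attempt finishes, at an additional cost of $\tilde{\mathcal O}(ND/(k\gamma^2))$.

*Peer mode.* By Chebyshev's and Markov's inequalities, with probability at least $0.87$ the thinned crowd contains $k_0$ experts and at most $200Nk_0/k$ workers. Fix $k_0$ of these experts.

Each of them joins a given jury with probability at most $n_0/n_1=1/(100Q)$. With probability at least $0.9$, at most $k_0/10$ of them ever join a jury. Lemma 4 loses at most $Q(m-1)\le k_0/10$ others. By induction, at least $\lceil0.8k_0\rceil\ge2m$ remain outside every jury, so the lemma continues to apply. The calls to `Shortlist` cost
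$$\tilde{\mathcal O}\Big(\frac{Nk_0}{km\gamma^4}\Big)=\tilde{\mathcal O}\Big(\frac N{k\gamma^4}\Big).$$

If the second thinning occurs, then with probability at least $0.9-e^{-4}$ it leaves an expert and at most $50n_1/k_0$ workers. The calls to `Audit` then cost
$$\tilde{\mathcal O}\Big(\frac D{k_0\gamma^4}\Big)=\tilde{\mathcal O}\Big(\frac D{k\gamma^4}+\frac D{\gamma^2}\Big).$$
In the better of the two modes, the attempt thus finishes within the claimed bound with probability at least $0.6$.

*Unknown marginal.* Give an attempt a query limit $T$ and a fresh pool of size $n=\operatorname{poly}(T,d,1/\epsilon,1/\delta)$. Consider the sets $\{M<\mu\}$, $\Delta_r$, $\{f\ne f'\}$ and $\{f\ne f'\}\setminus\Delta_r$, for the dyadic radii used. By the VC inequality, all their probabilities are estimated to within $\epsilon/200$. Then (A1) and (A2) hold for the empirical distribution, and empirical distance $\epsilon/2$ implies true distance at most $\epsilon$.

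Every draw is from a set of empirical probability at least $\epsilon/8$. So some pool member is drawn twice with probability at most $8T^2/(\epsilon n)$. Outside that event, the answers have the law assumed above. We choose $n$ so that these two failures have total probability at most $\min\{\delta/2,0.01\}$.

*Unknown parameters.* At stage $s=1,2,\dots$, try each admissible mode with each power of two $k\le N$ and each $\gamma,\mu\in\{1,\frac12,\dots,2^{-s}\}$. Run every combination $\lceil\log_2(2/\delta)\rceil$ times with query limit $2^s$. Choose the confidence parameters of the attempts at stage $s$ to be equal and to sum to $\delta2^{-s-1}$. Return the first output produced.

By Lemma 1, a wrong output occurs with probability at most $\delta/2$ over all stages. The true parameters, rounded down to powers of two, are valid guesses. Once $2^s$ exceeds the claimed bound with a suitable polylogarithmic factor, some attempt at that stage finishes with probability at least $1-\delta/2$. Each stage has polylogarithmically many attempts. □

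For comparison, constant skills make worker selection much cheaper.

**Proposition 1.** *In the setting of Theorem 1, suppose that all skills are constant and that $k\ge2$ and $\gamma$ are known. Then $\tilde{\mathcal O}(\varphi D/\gamma^2+N/(k\gamma^4))$ queries suffice.*

*Proof.* Let $L'=C\log(2N/\delta)$. Thin the crowd at rate $L'/k$. With high probability this leaves two experts and $\mathcal O(NL'/k)$ workers. Show them $CL'/\gamma^4$ common samples, and choose the pair with the largest empirical mean of $Y^{(i)}Y^{(j)}$. This pair has $\gamma_i\gamma_j\ge\gamma^2/2$, so one member has skill at least $\gamma/\sqrt2$. Apply Theorem 1 to these two workers. □

## Hiding the experts

**Goal:** We construct one class on which every term of (1) is necessary. Throughout this section, $\gamma\le1/2$, $\epsilon\le1/6$ and $d\ge C\log(2N/(\gamma\mu))$.

It suffices to consider $T\le T_{\max}:=ND/\gamma^2$ queries. Our assumption on $d$ gives $T_{\max}\le2^{d/8}$. Fix an integer $J\ge100$ of order $\log(2Nd/(\gamma\mu))$ such that $(JNT_{\max})^4e^{-J}\le10^{-6}$.

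### Reduction to random labels

Let $n=\lceil100\exp(2\cdot2^{d/4})\rceil$. The marginal spreads probability $6\epsilon$ uniformly over $\{1,\dots,n\}$. The remaining probability lies on one point, where every classifier and every label equals $+1$ and every worker is perfect. On $\{1,\dots,n\}$ we set $M=\mu$.

A pool of size $\exp(2^{d/4})$ repeats a point of $\{1,\dots,n\}$ with probability at most $0.01$. At that cost in success probability, we may assume that the learner reads $T$ distinct cells of a table $(Y_xZ_{i,x})_{i\le N,\,x\le n}$, chosen freely and adaptively.

A *crowd law* draws the skill vector $(\gamma_i(x))_i$ independently for each $x$ from a fixed distribution. Let $\Omega$ be any family of at most $2^N+N$ crowd laws.

In the *ideal experiment*, the target is a uniformly random function on $\{1,\dots,n\}$. The $Y_x$ are then independent fair signs. Let $z_t$ be the noise sign in the $t$-th cell read, and define
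$$\theta_t:=\mathbb E[z_t\mid (Y_x)_x,\ \text{earlier answers}],\qquad I:=\sum_{t\le T}\theta_t^2.$$
The expectation is taken under the given crowd law.

**Lemma 5.** *There is a class of $2^d$ classifiers, at pairwise distance above $2\epsilon$, with the following property. For every crowd law in $\Omega$ and every deterministic learner reading $T\le T_{\max}$ cells, the probability of coming within $\epsilon$ of a uniformly chosen target from the class is at most*
$$0.06+\Pr\nolimits_{\rm ideal}[I>D/50].$$

### Two hard crowds

The first construction explains the threshold $1/\gamma^2$. On most samples only the experts have any skill. On a few easy samples, any group of workers may have much higher skill. We adjust the experts' behavior on the easy samples to cancel the statistical trace that they leave on the others.

**Lemma 6.** *Suppose $Gk\gamma^2\le J^{-14}$, and split $Gk$ workers into $G$ groups of size $k$. For each group $g$ there is a distribution of skill vectors with three properties.*

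1. *Every member of $g$ always has skill at least $\gamma$.*
2. *If $Y$ is a fair sign, the law of $(YZ_i)_i$ is within total variation distance $4Je^{-J}$ of a law that does not depend on $g$.*
3. *Reveal the $Z_i$ in any adaptive order. With probability at least $1-Ge^{4-J}$, the conditional expected skill of every worker $i$ stays at most $\gamma\mathbb 1(i\in g)+100J^9\sqrt k\,\gamma^2$.*

The second construction has constant skills. It accounts for the term $N/(k\gamma^4)$.

**Lemma 7.** *Let each worker independently have constant skill $\gamma$ with probability $\rho\le1/2$, and skill $0$ otherwise. Let $0<a\le1/(56J^2\gamma^4)$ and $T\le\min\{T_{\max},a/(20\rho)\}$. In the ideal experiment, more than $a$ queries go to experts with probability at most $1/2$.*

### Sample complexity results

**Theorem 2.** *Let $1\le k\le N$, $0<\gamma\le1/2$, $0<\mu\le1$, $0<\epsilon\le1/6$ and $d\ge C\log(2N/(\gamma\mu))$. There are a class of VC dimension at most $d$ and a marginal satisfying (3) with $\varphi=12$ for which the following holds.*

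*Suppose a learner uses at most $\exp(2^{d/4})$ unlabeled samples and $T$ queries. Suppose it achieves $\operatorname{dist}(\hat f,f^*)\le\epsilon$ with probability at least $2/3$ whenever $f^*$ is in the class, $M\ge\mu$ everywhere, and the crowd follows the worker error model with at least $k$ experts. Then*
$$T\ge\frac{c\,(D/\gamma^2+\Gamma)}{\log^{18}(2Nd/(\gamma\mu))}.$$
*This holds even if the learner knows the marginal and all the parameters.*

*Proof.* Put $G=\lfloor\min\{N,J^{-14}\gamma^{-2}\}/k\rfloor$. Let $\Omega$ consist of the $2^N$ crowds with constant skills in $\{0,\gamma\}$ and the $G$ laws of Lemma 6. Workers outside the $G$ groups have skill $0$. Use the class of Lemma 5. Taking $\Delta_r=\{1,\dots,n\}$ gives $\varphi=12$.

Suppose a prior on $\Omega$ yields at least $k$ experts with probability at least $0.94$. After fixing its pool and random choices, the learner succeeds with probability at least $0.94\,(2/3-0.01)>0.56$. By Lemma 5, this is impossible if the prior forces $\Pr_{\rm ideal}[I>D/50]\le1/2$. We use four priors.

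*(a) Everyone is an expert.* Then $I=T\gamma^2$, so $T\ge cD/\gamma^2$.

*(b) One random expert, for $k=1$.* In the ideal experiment, all answers are independent fair signs, whoever the expert is. Hence $\mathbb EI=T\gamma^2/N$. Markov's inequality gives $T\ge cND/\gamma^2$.

*(c) Independent experts.* Take $\rho=20k/N$. By Chebyshev's inequality, there are at least $k$ experts with probability at least $0.94$. Here $I$ equals $\gamma^2$ times the number of queries to experts. Lemma 7 with $a=\min\{D/(50\gamma^2),\,1/(56J^2\gamma^4)\}$ gives
$$T\ge\frac{c\min\{ND,\ N/\gamma^2\}}{J^2k\gamma^2}.$$
If $\rho>1/2$, this already follows from (a).

*(d) A hidden group.* Choose $g$ uniformly, and let $T_g$ count the queries to group $g$. Apply part 2 of Lemma 6 each time the learner touches a new sample. The transcript is then within total variation distance $4JTe^{-J}$ of one that is independent of $g$. Thus $\mathbb ET_g\le T/G+1$.

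Apply part 3 to each touched sample. With probability at least $0.9$,
$$I\le2\gamma^2T_g+2\cdot10^4J^{18}k\gamma^4T.$$
Since $1/G\le2k(1/N+J^{14}\gamma^2)$, Markov's inequality gives
$$T\ge\frac{c\min\{ND,\ D/\gamma^2\}}{J^{18}k\gamma^2}.$$
If $G=0$, then $k\gamma^2>J^{-14}$, and this again follows from (a).

Finally, $\min\{ND,(N+D)/\gamma^2\}$ is at most the sum of the minima in (c) and (d). □

**Corollary 1.** *In the range of Theorem 2, assume also that $k\ge2$, $D\ge N$ and $d\ge C\log(1/\epsilon)$. Allow $\exp(2^{d/4})$ unlabeled samples and failure probability $1/3$. The worst-case label complexity over problems with $\varphi=12$ is*
$$\tilde\Theta\Big(\frac D{\gamma^2}\cdot\max\Big\{1,\ \frac{\min\{N,\gamma^{-2}\}}k\Big\}\Big).$$

*Proof.* Since $D\le N+D\le2D$, the bounds of Theorems 1 and 2 both take this form. The assumptions on $d$ keep the pools of Theorem 1 within the allowed size. □

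## Conclusion

We studied doubly active learning with independent, instance-dependent workers who are never worse than chance. For VC classes containing the Bayes classifier, not knowing the experts adds $\tilde{\mathcal O}(\Gamma)$ queries to the standard bound. In the range of Theorem 2, this term cannot be improved for all classes. The reason is that agreement can narrow a weak crowd containing two experts to about $1/\gamma^2$ candidates, and in the worst case no further.

Our algorithm optimizes over $\mathcal F$ and searches over committees, so it is not computationally efficient. Efficient versions remain open. So do crowds with several levels of expertise and crowds whose workers leave after a limited number of queries.

## Supplementary material

### Proof for Lemma 3

Generate $Z_i$ by forcing it to $+1$ with probability $\gamma_i(x)$ and tossing a fair coin otherwise. Given $s$ forced signs, the expected vote is $\Pr[-s<S_{m-s}\le s]$, where $S_j$ is a sum of $j$ fair signs.

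The interval $(-s,s]$ contains exactly $s$ integers of the relevant parity. For $s\le m/2$, the standard estimates of central binomial coefficients show that this probability is $\Theta(\min\{1,s/\sqrt m\})$. For $s>m/2$ it equals $1$, and the same estimate holds. Since $\mathbb Es=mb_A(x)$, the first claim follows.

For experts, $s$ stochastically dominates a binomial variable with mean $\lambda=m\gamma\le\sqrt m$. Applying $\min\{1,u\}\ge u-u^2/4$ to that variable gives
$$\mathbb E\min\{1,s/\sqrt m\}\ge\frac\lambda{\sqrt m}-\frac{\lambda^2+\lambda}{4m}\ge\frac{\sqrt m\,\gamma}2.\qquad\square$$

### Proof for Lemma 5

Fix a crowd law. For a transcript $\tau$, let $w(\tau\mid f)$ be the probability that the table agrees with $\tau$ when the target is $f$. Let $w(\tau)$ be its average over all functions $f$. When $w(\tau)>0$, put
$$\Lambda_\tau(f)=w(\tau\mid f)/w(\tau).$$

*Choosing the class.* Draw $2^d$ independent uniformly random functions. By Hoeffding's inequality, with high probability every two of them differ on at least $0.4n$ points. Their distance is then at least $2.4\epsilon$.

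Let $\Lambda'_\tau=\Lambda_\tau\mathbb 1(\Lambda_\tau\le2^{d/4})$. The average of $\Lambda'_\tau$ over the class falls more than $0.01$ below its average over all functions with probability at most $\exp(-2\cdot10^{-4}\cdot2^{d/2})$. The number of pairs of a crowd law and a transcript is at most
$$(2^N+N)(2Nn+1)^{T_{\max}}=\exp(\mathcal O(2^{3d/8})).$$
So we can fix a class with the required distances for which none of these deviations occurs.

A deterministic learner's transcripts satisfy $\sum_\tau w(\tau)=1$. Summing over them gives
$$\Pr\nolimits_{\rm class}[\Lambda>2^{d/4}]\le\Pr\nolimits_{\rm ideal}[\Lambda>2^{d/4}]+0.01.$$
Each output is within $\epsilon$ of at most one member of the class. Hence success together with $\Lambda\le2^{d/4}$ has probability at most $\sum_\tau w(\tau)2^{d/4}2^{-d}\le0.01$.

It remains to show that $\Pr_{\rm ideal}[\Lambda>2^{d/4},\ I\le D/50]\le0.04$.

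*The ideal experiment.* Put $\nu_x=\mathbb E[Y_x\mid\tau]$ and $A=\sum_x\nu_x^2$. The likelihood factorizes over $x$. Given $\tau$, the $Y_x$ are therefore independent with means $\nu_x$, and the $f(x)$ are independent with means $\mu\nu_x$. With $R_1=2^Tw(\tau\mid Y)$ and $R_0=2^Tw(\tau)$, we have
$$R_1=\prod_t(1+\theta_tz_t),\qquad \frac{R_1}{R_0}=\prod_x(1+Y_x\nu_x),\qquad\Lambda=\prod_x(1+\mu f(x)\nu_x).$$

Each of the following nonnegative variables has mean at most $1$.

- $R_1e^{-I}$, because the $t$-th factor of $R_1$ has conditional mean $1+\theta_t^2$.
- $1/R_0$, because there are $2^T$ transcripts.
- $e^{A/8}\sqrt{R_0/R_1}$, because $\frac12(\sqrt{1+\nu}+\sqrt{1-\nu})\le e^{-\nu^2/8}$.
- $\Lambda e^{-\mu^2A}$, because $\mathbb E[\Lambda\mid\tau]=\prod_x(1+\mu^2\nu_x^2)$.

With probability at least $0.96$, all four are at most $100$. In that case $A\le4I+16\ln100$, and so $\ln\Lambda\le4\mu^2I+17\ln100$. If $I\le D/50$, this is at most $0.08d+79$, which is below $(d/4)\ln2$ for large $d$. □

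### Proof for Lemma 6

Densities and norms in this proof are relative to the uniform distribution on signs, with expectation $\mathbb E_0$.

*Interpolation.* Let $\lambda_1,\dots,\lambda_J$ be the Lagrange basis polynomials for the nodes $1^2,\dots,J^2$. Then
$$\lambda_\ell(u)=\lambda_\ell(0)\prod_{i\ne\ell}\Big(1-\frac u{i^2}\Big),\qquad|\lambda_\ell(0)|=\frac{2(J!)^2}{(J-\ell)!\,(J+\ell)!}\le2.$$
Since $\prod_i(1+i^{-2})<4$, the absolute values of the coefficients of $\lambda_\ell$ sum to at most $8$.

Let $\Phi(u)=\sum_ru^r\Phi_r$ be a polynomial whose coefficients are functions with $\|\Phi_r\|_2\le J^{-3r}$. Interpolation is exact in degrees below $J$. So for $|u|\le1$,
$$\Big\|\Phi(u)-\sum_\ell\lambda_\ell(u)\Phi(\ell^2)\Big\|_2\le9J\sum_{r\ge J}J^{-r}\le e^{-J}.\tag{5}$$

*Construction.* Set
$$h=\frac1{J^3\sqrt k},\qquad v_\ell=\ell^2h,\qquad s=\gamma/h,\qquad p=2Js,\qquad q_j=16Jsj^2.$$
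Write $v=v_J$ and $q=q_J$. The hypothesis of the lemma gives
$$s\le J^{-4},\qquad q\le16/J,\qquad kv^2=J^{-2},\qquad Gq^2kv^2\le256J^{-4}.\tag{6}$$
Define
$$a_\ell=\lambda_\ell(s)-\lambda_\ell(0),\qquad a'_\ell=\tfrac12\big(\lambda_\ell(s)+\lambda_\ell(-s)\big)-\lambda_\ell(0).$$
Both sequences sum to zero. Moreover $|a_\ell|\le8s$ and $|a'_\ell|\le8s^2$.

All members of a group receive the same skill. With probability $1-p$, group $g$ has skill $\gamma$ and the other groups have skill $0$. Otherwise choose $j\in\{1,\dots,J\}$ uniformly, and draw the skills of the groups independently as follows.

- A group other than $g$ has skill $0$ with probability $1-q_j$. It has skill $v_\ell$ with probability $q_j/J$, for each $\ell$.
- Group $g$ has skill $\gamma$ with probability $1-q_j$. It has skill $v_\ell$ with probability
$$\frac{q_j}J-(1-q_j)a_\ell-\frac{(1-p)J}p\lambda_j(0)a'_\ell.$$

The last numbers sum to $q_j$. They are nonnegative, because the two corrections total at most $16s\le q_j/J$ in absolute value. Since $v_\ell\ge h\ge\gamma$, part 1 holds.

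*Part 2.* A group with skill $b$ has noise density $F_b(z)=\prod_{i=1}^k(1+bz_i)$. Put
$$H=\frac1J\sum_\ell F_{v_\ell}-1,\qquad E=\frac{F_\gamma+F_{-\gamma}}2,\qquad\Psi(u)=\prod_{g'\ne g}\big(1+uq_1H(z_{g'})\big).$$
At level $j$, the groups other than $g$ have joint density $\Psi(j^2)$.

The degree-$r$ coefficient of $u\mapsto F_{uh}$ has norm at most $(h\sqrt k)^r=J^{-3r}$. Also, $H$ has mean zero and $\|H\|_2^2\le(1+v^2)^k-1\le2kv^2$. By orthogonality and (6), the degree-$r$ coefficient of $\Psi$ has squared norm at most $(2Gq_1^2kv^2)^r\le J^{-6r}$. So (5) applies to both polynomials and gives
$$\sum_\ell a_\ell F_{v_\ell}\approx F_\gamma-1,\qquad\sum_\ell a'_\ell F_{v_\ell}\approx E-1,\qquad\sum_j\lambda_j(0)\Psi(j^2)\approx1.$$
The errors are at most $2e^{-J}$, $2e^{-J}$ and $e^{-J}$ respectively.

By the first two relations, the density of group $g$ at level $j$ is approximately
$$1+q_jH-\frac{(1-p)J}p\lambda_j(0)(E-1).$$
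Multiply by $\frac pJ\Psi(j^2)$, sum over $j$, and add $(1-p)F_\gamma(z_g)$. By the third relation, the full noise density $\pi_g$ satisfies
$$\pi_g\approx\underbrace{(1-p)+\frac pJ\sum_j\prod_{g'=1}^G\big(1+q_jH(z_{g'})\big)}_{=:\pi_0}+(1-p)(F_\gamma-E)(z_g).$$
Each $\Psi(j^2)$ is a probability density in variables other than $z_g$. The total $L^1$ error is therefore at most $(2+4J+2)e^{-J}\le8Je^{-J}$.

The density $\pi_0$ does not depend on $g$. The function $F_\gamma-E$ is odd, so it vanishes when all signs are multiplied by a fair sign $Y$. This proves part 2.

*Part 3.* Fix a group $g'$, and let $\mathcal A$ be the event that it receives one of the skills $v_\ell$. Then $\Pr(\mathcal A)\le pq$. Let $\pi^{\mathcal A}$ be the noise density given $\mathcal A$. The process $\Pr(\mathcal A\mid\text{revealed signs})/\Pr(\mathcal A)$ is a martingale with terminal value $\pi^{\mathcal A}/\pi_g$. Since $\pi_g\ge(1-p)F_\gamma(z_g)$, the $J$-th moment of that value is at most
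$$(1-p)^{1-J}\,\mathbb E_0\big[(\pi^{\mathcal A})^JF_\gamma(z_g)^{1-J}\big].\tag{7}$$

By convexity, it suffices to bound (7) after fixing $j$ and the skills of $g$ and $g'$. The expectation then factorizes over the groups.

- For group $g$, with skill $b\in[\gamma,v]$, use $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$. This gives $\mathbb E_0[F_b^JF_\gamma^{1-J}]\le\exp(J^2kv^2/2+Jkv^2)\le e$.
- If $g'\ne g$, group $g'$ contributes $\mathbb E_0F_{v_\ell}^J\le\exp(J^2kv^2/2)\le e$.
- For the other groups, use the hypercontractive inequality $\|F\|_J^2\le\sum_S(J-1)^{|S|}\hat F(S)^2$ (O'Donnell 2014). Since $|\hat H(S)|\le v^{|S|}$, we get $\mathbb E_0(1+q_jH)^J\le(1+2Jq^2kv^2)^{J/2}$. By (6), the product of these factors is at most $e$.

Also $(1-p)^{1-J}\le e$, so (7) is at most $e^4$. By Doob's maximal inequality, the martingale ever exceeds $e$ with probability at most $e^{4-J}$.

Take a union bound over the groups. On the remaining event, the conditional expected skill of worker $i$ is always at most
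$$\gamma\mathbb 1(i\in g)+epqv=\gamma\mathbb 1(i\in g)+32eJ^9\sqrt k\,\gamma^2.\qquad\square$$

### Proof for Lemma 7

Fix a worker $i$ and the skills of all other workers. Let $P_1$ and $P_0$ be the laws of the transcript when $i$ is and is not an expert. Let $\nu_{x,t}$ be the posterior mean of $Y_x$ under $P_0$ after $t$ queries. The likelihood ratio of $P_1$ to $P_0$ at time $t$ is
$$\Lambda_t=\prod_x(1+\gamma y_{i,x}\nu_{x,t})\le e^{\gamma B_t},\qquad B_t:=\sum_xy_{i,x}\nu_{x,t}.$$
Here $x$ ranges over the samples that $i$ has answered so far. Let $\mathcal E$ be the event that $\Lambda_t>e$ at some time when at most $a$ queries have gone to the other experts.

Under $P_0$, the process $B_t$ is a martingale. It moves by $\pm\nu_{x,t-1}$ when $i$ answers $x$. When another expert gives the answer $y$, the relevant posterior mean changes from $\nu$ to $(\nu+\gamma y)/(1+\gamma\nu y)$. So $B_t$ then moves by at most $2\gamma$. Other queries leave it unchanged.

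Suppose a sample has $r$ answers from the other experts, with sum $S$. Then
$$|\nu|=\tanh(|S|\operatorname{artanh}\gamma)\le\min\{1,2\gamma|S|\}.$$
Except with probability $2T^2e^{-J}$, Hoeffding's inequality gives $|S|\le\gamma r+\sqrt{2rJ}$ for all touched samples and all $r\le T$. Treating $\gamma^2r\le1$ and $\gamma^2r>1$ separately, we obtain $\nu^2\le24J\gamma^2r$.

On this event, while at most $a$ queries have gone to the other experts, the squared increment bounds of $B_t$ sum to at most $28J\gamma^2a$. Azuma's maximal inequality with predictable bounds gives
$$P_0(\mathcal E)\le2T^2e^{-J}+\exp\Big(-\frac1{56J\gamma^4a}\Big)\le3T^2e^{-J}.$$
One query changes $\Lambda_t$ by a factor of at most $(1+\gamma)/(1-\gamma)\le3$. Changing measure at the first crossing of $e$ gives $P_1(\mathcal E)\le3e\,P_0(\mathcal E)\le27T^2e^{-J}$.

Call a query *early* if at most $a$ queries to experts precede it, and let $T_i$ be the number of queries to $i$. Outside $\mathcal E$, every early query to $i$ is made while $\Lambda\le e$. The expected number of early queries to $i$ under $P_1$ is therefore at most
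$$e\,\mathbb E_{P_0}T_i+27T^3e^{-J}.$$

Now average over the other workers' skills, multiply by $\rho$, and sum over $i$. We have $(1-\rho)\mathbb E_{P_0}T_i\le\mathbb ET_i$ after averaging, and $\sum_iT_i=T$. So the expected number of early queries to experts is at most $2e\rho T+27NT^3e^{-J}$.

If more than $a$ queries go to experts, then at least $\max\{a,1\}$ of them are early. By Markov's inequality, this has probability at most $e/10+27NT^3e^{-J}\le1/2$. □
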